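# The shortest intervals for species variety that are valid at almost every Poisson–Dirichlet population

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two parameter Poisson–Dirichlet prior yields short credible intervals for the number of new species in $m$ further draws, given a sample of size $n$. We ask how short any interval can be if both of its tail errors must be asymptotically at most $\alpha<1/2$ at almost every population drawn from the prior. For fixed parameters, with $\sigma\in(0,1)$, and for $m/n$ bounded away from zero, we find the smallest eventual bound on the length, including its constant. When $m=\lfloor\lambda n\rfloor$ with $\lambda\le1$, it is the length of the Good–Toulmin interval. When $\lambda>1$, it exceeds the posterior standard deviation by a factor of exact order $(\log\log n)^{(\lambda-1)/(2\lambda+2)}(\log\log\log n)^{-(1+\sigma)/2}$. For the $\sigma$–diversity, which corresponds to $m=\infty$, the order is $(\log\log n)^{1/2}(\log\log\log n)^{-\sigma/2}$. The lower bound allows the parameters to be known. An explicit interval attains it up to any factor $1+\varepsilon$. That interval uses $\sigma$, which can be estimated when $m=\lfloor\lambda n\rfloor$.

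*Key words and phrases:* Bayesian nonparametrics; Frequentist coverage; Good–Toulmin estimator; Iterated logarithm; Lower bounds; Species sampling; Two parameter Poisson–Dirichlet process.

## 1 Introduction

Suppose that $n$ individuals drawn from a population belong to $K_n$ species, with frequencies $N_1,\dots,N_{K_n}$. The value of drawing $m$ more depends on the number $K_m^{(n)}$ of new species that they will contain. Good and Toulmin (1956) gave a predictor that works for $m\le n$ without a model for the species proportions. Applications such as the sequencing of cDNA libraries need much larger $m$.

Lijoi, Mena and Prünster (2007) treated the problem by placing a prior $\Pi$ on the proportions $p=(p_i)_{i\ge1}$:
$$X_1,X_2,\ldots\mid p\ \overset{\rm iid}{\sim}\ p,\qquad p\sim\Pi. \tag{1}$$
For the two parameter Poisson–Dirichlet prior, Favaro, Lijoi, Mena and Prünster (2009) computed the posterior moments of $K_m^{(n)}$ and the posterior law of $Z=\lim_m K_m^{(n)}/m^\sigma$. They deduced approximate highest posterior density (HPD) intervals for large $m$. In their cross validation study, the Poisson–Dirichlet intervals were much narrower than those of the frequentist competitors. The posterior approximations have since been refined by Dolera and Favaro (2020) and by Contardi, Dolera and Favaro (2025).

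A credible interval has the right coverage on average over $p\sim\Pi$, but an experimenter samples from a single population. We therefore ask for the right asymptotic coverage at $\Pi$–almost every $p$. This requirement accepts the prior as a correct description of the population and demands no uniformity in $p$. Can it be met by intervals as short as those of Favaro et al. (2009), perhaps with a different centre?

It cannot, and we determine the exact cost. Let $q$ be the upper $\alpha$ quantile of the standard normal law. The table gives the smallest attainable half-length, in the sense of Propositions 1 and 2, divided by $q$ posterior standard deviations. The parameters $\sigma\in(0,1)$ and $\theta>-\sigma$ are fixed and known, and $n\to\infty$.

| Additional sample | Ratio, up to a factor $1+o(1)$ |
|---|---|
| $m=\lfloor\lambda n\rfloor$, $0<\lambda\le1$ | $\left[\{1-(1-\lambda)^\sigma\}/\{(1+\lambda)^\sigma-1\}\right]^{1/2}$ |
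| $m=\lfloor\lambda n\rfloor$, $\lambda>1$ | $C_{\sigma,\lambda,\alpha}\,(\log\log n)^{\frac{\lambda-1}{2(\lambda+1)}}(\log\log\log n)^{-\frac{1+\sigma}2}$ |
| $m=\infty$ (inference on $Z$) | $\{2\log\log n/\Gamma(1-\sigma)\}^{1/2}(\log\log\log n)^{-\frac\sigma2}$ |

The constant $C_{\sigma,\lambda,\alpha}$ is explicit. The three rows come from one formula, which holds for every sequence $m_n$ with $\liminf m_n/n>0$.

Coverage at parameters drawn from the prior was studied by Cox (1993) and Freedman (1999), who showed that credible sets can fail in Gaussian models. Our lower bound concerns all interval procedures. For model (1), Bercu and Favaro (2024) proved a central limit theorem and a law of the iterated logarithm for $K_n-n^\sigma Z$. Wang (2026) split this fluctuation into a part due to sampling and a part due to the population. We find the best trade-off between these two sources of error over all predictors.

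The closest lower bounds concern worst-case risk. Orlitsky, Suresh and Wu (2016) and Polyanskiy and Wu (2019) treat arbitrary populations. The latter find the transition at $\lambda=1$ and the exponent in the second row, with $n$ in place of $\log\log n$. Favaro and Naulet (2023) obtain minimax rates over power-law classes, up to powers of $\log n$. Eriksson (2026) sharpens several upper bounds and constructs prediction intervals for $m\le n$, as well as for larger $m$ under a tail assumption. Worst-case bounds do not answer our question, since they do not control the prior probability of the populations at which a procedure fails infinitely often.

The proofs borrow three ideas. The pairing of a linear estimator with a hardest one-dimensional subproblem follows Donoho (1994); see also Armstrong and Kolesár (2018) and Polyanskiy and Wu (2019). Poisson process priors were used as fuzzy hypotheses by Favaro and Naulet (2023). The averaging of likelihood ratios over many disjoint perturbations comes from adaptive testing (Spokoiny, 1996; Dümbgen and Spokoiny, 2001). Here the bias–variance problem has a closed-form solution, and its hardest direction can be hidden at a random scale of abundance without changing the prior appreciably.

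Section 2 states the lower bound, the interval that attains it and the explicit rates. Section 3 draws the consequences for HPD intervals and deals with unknown $\sigma$. All proofs are in the Appendix.

## 2 The optimal length

Fix $\sigma\in(0,1)$ and $\theta>-\sigma$. Let $\Pi=\mathrm{PD}(\sigma,\theta)$ be the law of the ranked weights $V_j\prod_{i<j}(1-V_i)$, where the $V_j\sim\mathrm{Beta}(1-\sigma,\theta+j\sigma)$ are independent. Write $P_p$ for the law of an i.i.d. sample from $p$. For $\Pi$–almost every $p$, the ratio $K_n/n^\sigma$ converges $P_p$–almost surely to a constant $Z=Z(p)>0$, the $\sigma$–diversity (Pitman, 2006).

Let $m=m_n\in\mathbb N\cup\{\infty\}$ be a deterministic sequence with $\liminf m_n/n>0$. To treat all values of $m$ together, put
$$\beta=\beta_n=\frac n{n+m},\qquad D_n=\begin{cases}\beta^\sigma K_m^{(n)},&m<\infty,\\ n^\sigma Z,&m=\infty.\end{cases}$$
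An interval $I_n=[I_n^-,I_n^+]$ for $D_n$ is any function of the partition induced by $X_1,\dots,X_n$. It may be randomized and may depend on $(\sigma,\theta)$. Its length is denoted by $|I_n|$. Fix $\alpha\in(0,1/2)$ and set $q=\Phi^{-1}(1-\alpha)$. We call the sequence $(I_n)$ *valid at $p$* if
$$\limsup_n P_p(D_n<I_n^-)\le\alpha\quad\text{and}\quad\limsup_n P_p(D_n>I_n^+)\le\alpha .$$

The optimal length is expressed through the stable Lévy measure $\nu(dy)=\sigma y^{-1-\sigma}dy/\Gamma(1-\sigma)$ on $(0,\infty)$. For $L\ge1$, let $d(y)=e^{-\beta y}-e^{-y}$ and
$$B^2=\int\Big(\frac{d(y)\,e^y}{L+e^y}\Big)^2\nu(dy),\qquad S^2=1-\beta^\sigma+\int\Big(\frac{d(y)\,L}{L+e^y}\Big)^2e^y\,\nu(dy). \tag{2}$$
These quantities describe a predictor, introduced below, with tuning parameter $L$. In units of $K_n^{1/2}$, $B$ is the standard deviation of its bias across populations and $S$ is its overall root mean squared error.

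Put $R=(2\log\log n)^{1/2}$. Let $L_n$ be the smallest solution $L\ge1$ of
$$qLB=RS, \tag{3}$$
which exists for large $n$ by Lemma 3, and define
$$W_n=(RB+qS)\big|_{L=L_n}. \tag{4}$$

**Proposition 1.** *Suppose that $\liminf m_n/n>0$, and let $(I_n)$ be any sequence of intervals. For $\Pi$–almost every $p$ the following hold.*

*(i) If $(I_n)$ is valid at $p$, then for every $\varepsilon>0$*
$$\limsup_n P_p\big(|I_n|>2(1-\varepsilon)W_nK_n^{1/2}\big)>0 .$$

*(ii) If $|I_n|/(W_nK_n^{1/2})\to0$ in $P_p$–probability, then $\liminf_nP_p(D_n\in I_n)=0$.*

Thus intervals of half-length at most $(1-\varepsilon)W_nK_n^{1/2}$ can be valid only on a null set of populations.

To attain the bound, let $c_a(r)=a^\sigma\{1-(1-1/a)^r\}$. The sum $\sum_ic_a(N_i)$ is $a^\sigma$ times the Good–Toulmin estimate of the number of species in a sample of size $n/a$. We average it over complex values of $a$. Define a complex measure $\mu$ by
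$$\int F\,d\mu=\int_{-\infty}^\infty\Big\{F(w+\beta)+\frac{F(w)}L\Big\}\frac{L^w}{2\sin\pi w}\,ds,\qquad w=\tfrac34+\mathrm is, \tag{5}$$
and set
$$c(0)=0,\qquad c(r)=\int c_a(r)\,\mu(da)-\beta^\sigma\quad(r\ge1),\qquad \hat D_n=\sum_{i=1}^{K_n}c(N_i). \tag{6}$$
The weights $c(r)$ are real, by conjugate symmetry, and do not involve $\theta$.

**Proposition 2.** *Suppose that $\liminf m_n/n>0$. Let $L\ge1$ be a deterministic sequence bounded by a fixed power of $R$, and let $\varepsilon>0$. Then the intervals*
$$\hat D_n\pm(1+\varepsilon)(RB+qS)K_n^{1/2}$$
*are valid at $\Pi$–almost every $p$. The choice $L=L_n$ is allowed and gives half-length $(1+\varepsilon)W_nK_n^{1/2}$.*

It remains to evaluate $W_n$. Write $\ell_n=\log\log\log n$.

**Proposition 3.** *(a) If $m=\lfloor\lambda n\rfloor$ with $0<\lambda\le1$, and $b=1/(1+\lambda)$, then*
$$W_n^2\to q^2\{b^\sigma-(2b-1)^\sigma\}. \tag{7}$$

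*(b) If $m=\lfloor\lambda n\rfloor$ with $\lambda>1$, and $b=1/(1+\lambda)$, then*
$$W_n^2\sim\frac{\sigma\pi}{\Gamma(1-\sigma)\sin(2\pi b)}\Big(\frac{q^2}{2b}\Big)^{2b}\Big(\frac{2\log\log n}{1-2b}\Big)^{1-2b}\ell_n^{-1-\sigma}. \tag{8}$$

*(c) If $m/n\to\infty$, then*
$$W_n^2\sim2\log\log n\int_{\ell_n}^\infty e^{-2\beta_ny}\,\nu(dy). \tag{9}$$
*In particular, $W_n^2\sim2\log\log n/\{\Gamma(1-\sigma)\ell_n^\sigma\}$ when $m/(n\ell_n)\to\infty$, which includes $m=\infty$.*

## 3 Comparison with HPD intervals

Let $k=K_n+\theta/\sigma$ and $a_i=(\theta+n+i\sigma)_m/(\theta+n)_m$, where $(\cdot)_m$ is the ascending factorial. Proposition 1 of Favaro et al. (2009) gives
$$\operatorname{Var}(K_m^{(n)}\mid K_n)=k(a_2-a_1)+k^2(a_2-a_1^2).$$
We have $a_i=\beta^{-i\sigma}\{1+O(1/n)\}$ uniformly in $m$, and $K_n=o(n)$. Hence the posterior variance of $D_n$ is asymptotic to $(1-\beta^\sigma)K_n$, also in the limit $m=\infty$. Dividing $W_n$ by $q(1-\beta^\sigma)^{1/2}$ gives the table in the Introduction.

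For $\lambda\le1$, the optimal half-length for $K_m^{(n)}$ itself is asymptotic to
$$q\big[\{(1+\lambda)^\sigma-(1-\lambda^2)^\sigma\}K_n\big]^{1/2}.$$
This is the asymptotic half-length of the Gaussian interval around the Good–Toulmin estimator. Under Poisson sampling, that interval is valid without tail assumptions whenever its error variance diverges (Eriksson, 2026, Corollary 15). So, in this range, knowing that the population was drawn from a given Poisson–Dirichlet law does not shorten a valid interval to first order.

At $m=n$ the ratio in the table is $(2^\sigma-1)^{-1/2}$. For the five values of $\sigma$ fitted to EST data by Favaro et al. (2009), it ranges from $1.19$ at $\sigma=0.77$ to $1.38$ at $\sigma=0.612$. These are limiting values, not finite-sample corrections for those libraries.

For $\lambda>1$, and for $m/n\to\infty$, we have $W_n\to\infty$. By Chebyshev's inequality, the exact and the asymptotic HPD intervals of any fixed level have length $O(K_n^{1/2})$ on the scale of $D_n$. By Proposition 1(ii), no re-centring of these intervals, combined with any constant inflation, keeps their coverage away from zero on a set of populations of positive prior probability.

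In practice $\sigma$ is estimated. When $m=\lfloor\lambda n\rfloor$, this costs nothing to first order. Take $L=R^2$ if $\lambda\le1$, and $L=2R^2/\{(\lambda-1)q^2\}$ if $\lambda>1$. Then $\mu$ does not depend on $\sigma$. For $s\in(0,1)$ put
$$\hat K(s)=\int(a/\beta)^s\sum_{i=1}^{K_n}\{1-(1-1/a)^{N_i}\}\,\mu(da)-K_n .$$
Let $W_n^*(s)$ be the square root of the right-hand side of (7) or (8), as appropriate, with $s$ in place of $\sigma$. Let $\hat\sigma$ be the proportion of observed species that were seen exactly once.

**Proposition 4.** *Let $m=\lfloor\lambda n\rfloor$ with $0<\lambda<\infty$, and let $\varepsilon>0$. The intervals*
$$\hat K(\hat\sigma)\pm(1+\varepsilon)\beta^{-\hat\sigma}W_n^*(\hat\sigma)K_n^{1/2}$$
*for $K_m^{(n)}$, defined arbitrarily when $\hat\sigma\in\{0,1\}$, are valid at $\mathrm{PD}(\sigma,\theta)$–almost every $p$, for every $\sigma\in(0,1)$ and $\theta>-\sigma$. At almost every $p$, their half-length divided by $\beta^{-\sigma}W_nK_n^{1/2}$ tends to $1+\varepsilon$ in probability.*

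## 4 Concluding remarks

Propositions 1 and 2 depend on $\Pi$ only through its null sets. They therefore hold for every prior that is absolutely continuous with respect to $\mathrm{PD}(\sigma,0)$, such as the normalized generalized gamma priors with index $\sigma$.

If only the total error is required to be at most $2\alpha<1/2$, Proposition 1 applies with $2\alpha$ in place of $\alpha$. The orders in Proposition 3 are then still optimal, and so is the constant in (9).

The lower bound forces long intervals for infinitely many $n$, not for each $n$. It is consistent with the average calibration of credible intervals, and the diverging factors grow very slowly. We have not determined the optimal length when $\sigma$ is unknown and $m/n\to\infty$.

## 5 Appendix

Throughout, $n$ is large and $\beta\le\bar\beta<1$. The symbol $R^{O(1)}$ denotes a quantity bounded by a fixed power of $R$. Such a quantity is smaller than every positive power of $\log n$. We write
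$$\pi_r(x)=\frac{e^{-x}x^r}{r!},\qquad\nu_r=\int\pi_r\,d\nu\quad(r\ge1),\qquad v=\beta^\sigma-\beta^{2\sigma},\qquad V=S^2+LB^2 .$$
We use $\int(1-e^{-ax})\,\nu(dx)=a^\sigma$ for $\operatorname{Re}a\ge0$. It gives $\sum_r\nu_r(1-s^r)=(1-s)^\sigma$ for $|s|\le1$, and in particular $\sum_r\nu_r=1$.

We also use two standard facts about Poisson processes. The squared total variation distance between two of them is at most $\int(\sqrt{d\Lambda}-\sqrt{d\Lambda'})^2$, where $\Lambda$ and $\Lambda'$ are the intensities. If $\xi$ has intensity $\Lambda$ and $F$ is bounded and integrable, Bernstein's inequality states that, for $x>0$,
$$P\Big(\Big|\int F\,d(\xi-\Lambda)\Big|>\Big(2x\int F^2d\Lambda\Big)^{1/2}+\frac x3\|F\|_\infty\Big)\le2e^{-x}. \tag{10}$$

### A.1 Preliminary results

Let $\Pi_z$ be the law of a Poisson process $\xi$ with intensity $z\nu$, and let $T$ be the sum of its points. On $\{T<1\}$, let $p(\xi)$ be the population formed by these points and one *extra species* of mass $1-T$. Almost surely $\xi(x,\infty)\sim zx^{-\sigma}/\Gamma(1-\sigma)$ as $x\to0$. This implies $K_n/n^\sigma\to z$ almost surely (Karlin, 1967; Gnedin, Hansen and Pitman, 2007), so $Z(p(\xi))=z$.

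**Lemma 1.** *If $\Pi(E)>0$, then $\int_0^\infty\Pi_z(T<1,\ p(\xi)\in E)\,dz>0$.*

*Proof.* If $\xi\sim\Pi_1$, the ranked points of $\xi/T$ have law $\mathrm{PD}(\sigma,0)$, and $\mathrm{PD}(\sigma,\theta+\sigma)$ is absolutely continuous with respect to this law (Pitman and Yor, 1997). By stick-breaking, $\Pi$ is the law of the ranked sequence $(1-s,sp')$, where $s$ is a beta variable independent of $p'\sim\mathrm{PD}(\sigma,\theta+\sigma)$. So the pairs $(s,\xi)$ for which $s\in(0,1)$ and the ranked sequence $(1-s,s\xi/T)$ lies in $E$ have positive measure under $ds\otimes\Pi_1$. For fixed $\xi$, substitute $s=z^{1/\sigma}T$, and note that $z^{1/\sigma}\xi\sim\Pi_z$. $\square$

For $\operatorname{Re}a>0$ let $f_a(x)=a^\sigma(1-e^{-x/a})=\sum_rc_a(r)\pi_r(x)$, and put $f_0=0$. Define
$$f=f_\beta-\beta^\sigma f_1,\qquad g=\sum_rc(r)\pi_r,\qquad\varphi=f-g=f_\beta-\int f_a\,\mu(da).$$
Under Poisson sampling with $m<\infty$, a species of mass $x/n$ contributes $f(x)$ to the mean of $D_n$ and $g(x)$ to the mean of $\hat D_n$. Part (c) of the next lemma identifies the hardest perturbation of the population.

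**Lemma 2.** *Uniformly in $\beta\in[0,1)$ and $L\ge1$:*

*(a) $|c(r)|\le CL$, $\ |c(r+1)-c(r)|\le CL/(r+1)$, and $|\varphi(x)|\le CL\min(1,x^\sigma)$.*

*(b) $\sum_r\nu_rc(r)=1-\beta^\sigma$, $\ \sum_r\nu_rc(r)^2=S^2-v$, and $\int\varphi^2d\nu=B^2$.*

*(c) There is $\delta\in[0,1+L]$ such that $\psi=\delta+L\varphi$ satisfies*
$$\int\pi_r\psi\,d\nu=\nu_rc(r)\quad(r\ge1),\qquad\delta(1-\beta^\sigma)+L\int\varphi f\,d\nu=V-v. \tag{11}$$

*Proof.* The measure $\mu$ is carried by $\operatorname{Re}a\ge3/4$, and $\int|a|^k\,|\mu|(da)\le C_kL$ for every $k\ge0$. On this half-plane $|1-1/a|^2\le1-1/(2|a|^2)$, so $|1-1/a|^r\le\min\{1,4|a|^2/(r+1)\}$. Also $|f_a(x)|\le C|a|\min(1,x)$ there, and $0\le f_\beta(x)\le\min(1,x^\sigma)$. This proves (a) and justifies the uses of Fubini's theorem below.

Mellin inversion gives $\int x^{-w}(2\sin\pi w)^{-1}ds=1/(1+x)$ for $x>0$. Taking $x=e^y/L$ in (5),
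$$h(y):=\int e^{-ay}\mu(da)=\frac{Le^{-\beta y}+1}{L+e^y}.$$
Thus $\mu$ has total mass $h(0)=1$, and
$$e^{-\beta y}-h(y)=\frac{d(y)e^y}{L+e^y},\qquad h(y)-e^{-y}=\frac{d(y)L}{L+e^y}. \tag{12}$$
The key identities are
$$\int f_af_b\,d\nu=a^\sigma+b^\sigma-(a+b)^\sigma=\int(1-e^{-ay})(1-e^{-by})\,\nu(dy), \tag{13}$$
$$\sum_r\nu_rc_a(r)c_b(r)=a^\sigma+b^\sigma-(a+b-1)^\sigma=1+\int e^y(e^{-ay}-e^{-y})(e^{-by}-e^{-y})\,\nu(dy). \tag{14}$$
For real $a,b\ge1$ they follow by expanding the products. By analytic continuation, (13) holds when $a$ and $b$ have positive real parts, and (14) holds when their real parts exceed $1/2$. Identity (13) is trivial if $a$ or $b$ is zero.

Integrating (13) against $\mu$ gives $\int\varphi^2d\nu=\int(h-e^{-\beta y})^2d\nu=B^2$. Let $c^*=\int c_a\,\mu(da)$. Then (14) gives $\sum\nu_rc^*(r)=1$ and
$$\sum\nu_rc^*(r)^2=1+\int e^y(h-e^{-y})^2d\nu=S^2+\beta^\sigma.$$
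Since $c(r)=c^*(r)-\beta^\sigma$ for $r\ge1$, part (b) follows.

For real $b\ge1$, (12)–(14) give
$$L\int f_b\varphi\,d\nu=\int e^y(h-e^{-y})(e^{-by}-1)\,d\nu,$$
$$\sum_r\nu_rc_b(r)c(r)=1-\beta^\sigma+\int e^y(h-e^{-y})(e^{-by}-e^{-y})\,d\nu .$$
The second expression minus the first is
$$\delta:=1-\beta^\sigma+\int e^y(h-e^{-y})(1-e^{-y})\,d\nu\in[0,1+L],$$
which does not depend on $b$. Since $\int f_b\,d\nu=1$, putting $s=1-1/b$ yields
$$\sum_{r\ge1}(1-s^r)\Big\{\nu_rc(r)-\int\pi_r\psi\,d\nu\Big\}=0,\qquad0\le s<1 .$$
The terms in braces are absolutely summable, so they all vanish. This is the first identity in (11). Multiplying it by $c(r)$ and summing gives $\delta(1-\beta^\sigma)+L\int\varphi g\,d\nu=S^2-v$. Adding $L\int\varphi^2d\nu=LB^2$ gives the second. $\square$

**Lemma 3.** *For large $n$, equation (3) has a solution, and $R/C\le L_n\le R^C$. At $L=L_n$ one has $W_n=qV/S\ge qS$.*

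*Proof.* We have $0\le d(y)\le e^{-\beta y}(1-e^{-y})$ and $L/(L+e^y)\le\min(1,Le^{-y})$. Hence
$$B\le1,\qquad1-\bar\beta^\sigma\le S^2\le1+\max(1,L^{1-2\beta}).$$
Restricting the first integral in (2) to $[\log L,\log L+1]$ gives, for $L\ge e$,
$$B^2\ge C^{-1}L^{-2\beta}(\log L)^{-1-\sigma}. \tag{15}$$
So the continuous function $L\mapsto LB/S$ is at most $CL$. For large $L$ it is at least a fixed positive power of $L$, uniformly in $\beta\le\bar\beta$. This proves the claims about $L_n$. Substituting (3) into (4) gives $W_n=qV/S$. $\square$

### A.2 Proof of Proposition 1

The proof has four steps. We perturb the prior at masses of order $1/n$ and show that the perturbation disappears on averaging over $n$. We then describe the sample under the perturbed priors and derive two testing inequalities. Finally we transfer these inequalities to the original prior. In this section $L=L_n$ and $W=W_n$.

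*Step 1: perturbed priors.* For $z>0$ and $u\in(-1,1)$, set
$$n'=n+\sqrt n\log n,\qquad x_n=\log n,\qquad s_n=(zn'^\sigma)^{1/2},\qquad\tau=\frac{uqz}{Ss_n},$$
$$\psi_n=\delta+L\varphi\,\mathbf 1_{(1/x_n,\,x_n]}.$$
Let $Q^u_{n,z}$ be the law of a Poisson process with intensity $\{z+\tau\psi_n(n'x)\}\nu(dx)$. Since $\tau\|\psi_n\|_\infty\to0$, this intensity lies between $z\nu/2$ and $2z\nu$. The law is equivalent to $\Pi_{z+\tau\delta}$, so under it $Z=z+\tau\delta$.

Fix $0<z_0<z_1<\infty$ and put $\bar\Pi=\int_{z_0}^{z_1}\Pi_z\,dz$. For a large integer $N$, let
$$Y=\lceil(\log N)^3\rceil,\qquad J=\lfloor\log N/\log Y\rfloor,\qquad n_k=NY^k\quad(1\le k\le J).$$

**Lemma 4.** *For each $u\in(-1,1)$, as $N\to\infty$,*
$$\frac1J\sum_{k=1}^J\int_{z_0}^{z_1}Q^u_{n_k,z}\,dz\to\bar\Pi\quad\text{in total variation.}$$

*Proof.* In the $k$th integral change variable to $z'=z+\tau\delta$. This map has the form $z\mapsto z+\kappa_k\sqrt z$ with $\max_k|\kappa_k|\to0$. Ignoring its Jacobian and the displacement of the endpoints therefore costs $o(1)$.

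Fix $z'$. The $k$th law now has intensity $(1+\eta_k)z'\nu$, where $\max_k\|\eta_k\|_\infty\to0$. The supports of the $\eta_k$ are disjoint, because $N<n_k\le N^2$ and $n'_{k+1}/n_k'\ge Y/2>(2\log N)^2$. By Lemma 2(b) and (3), uniformly in $k$,
$$\int\eta_k^2\,z'd\nu\le\frac z{z'}\,\frac{u^2q^2L^2B^2}{S^2}=\frac z{z'}\,u^2R^2=\{2u^2+o(1)\}\log J .$$
Under $\Pi_{z'}$, the likelihood ratios $\Lambda_k$ of these laws are independent and have mean one. Choose $t\in(1,2]$ with $tu^2<1$. Then
$$E\Lambda_k^t=\exp\int\{(1+\eta_k)^t-1-t\eta_k\}\,z'd\nu\le J^{t(t-1)u^2+o(1)} .$$
Independent centred variables satisfy $E|\sum U_k|^t\le2\sum E|U_k|^t$ (von Bahr and Esseen, 1965). Hence
$$E\Big|\frac1J\sum_k\Lambda_k-1\Big|^t\le CJ^{(t-1)(tu^2-1)+o(1)}\to0 .$$
Dominated convergence in $z'$ completes the proof. $\square$

*Step 2: the sample under a perturbed prior.* Fix $z$. Write $Q^u$ for the joint law of $\xi\sim Q^u_{n,z}$ and, on $\{T<1\}$, of a sample from $p(\xi)$. Let $G_0$ be an event determined by the points of $\xi$ above some fixed positive level, and let $G=G_0\cap\{T<1\}$.

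**Lemma 5.** *For each fixed $u$, one can realize $Q^u$ together with independent random elements $\mathcal H$, $\mathbf M=(M_r)_{r\ge1}$ and $\zeta_n$ having the following properties. The identities in (a) and (c) hold outside an event of probability $o(1)$.*

*(a) The indicator of $G$ equals a function of $\mathcal H$ whose mean tends to $\Pi_z(G)$. On $G$, the interval $I_n$ equals a function of $(\mathcal H,\mathbf M)$. Neither these functions nor the law of $\mathcal H$ depend on $u$.*

*(b) The $M_r$ are independent Poisson variables with means $b_r(1+u\eta_r)$, where $b_r$ and $\eta_r$ do not depend on $u$, and*
$$\sup_r|\eta_r|\to0,\qquad\sum_rb_r\eta_r^2=q^2(1-v/S^2)+o(1).$$

*(c) On $G$,*
$$D_n/s_n=(1-\beta^\sigma)s_n+u(W-qv/S)+\zeta_n+o_P(1). \tag{16}$$
*Along any subsequence on which $v/S^2\to\omega^2$, the variable $\zeta_n/S$ converges in law to $N(0,\omega^2)$.*

*Proof.* Call a point *small* if it is at most $x_n/n'$, and *large* otherwise. We may give the large points intensity $z\nu$. This changes the law by $o(1)$ in total variation, because
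$$\tau^2\delta^2\,\nu(x_n/n',\infty)\le R^{O(1)}x_n^{-\sigma}\to0 .$$

Let each species arrive according to a Poisson process with rate equal to its mass, the extra species having rate $(1-T)^+$. On $\{T<1\}$ the successive arrivals are i.i.d. from $p(\xi)$. With probability tending to one, at least $n$ of them occur by time $n'$. Given the counts at that time, their order is uniform.

Let $M_r$ be the number of small points with count $r$ at time $n'$. Then $I_n$ is a randomized function of $\mathbf M$, the counts of the large points and the count $N_0$ of the extra species.

To remove the dependence of $N_0$ on the small points, write $T=T_{\rm l}+T_{\rm s}$ for the sums of the large and the small points. Let $t_{\rm s}=z\int_0^{x_n/n'}x\,\nu(dx)$, which tends to zero. The mean and variance of $T_{\rm s}$ give
$$n'(T_{\rm s}-t_{\rm s})=O_P(n^{\sigma/2}x_n^2)=o_P(\sqrt n).$$
Moreover, $T_{\rm l}$ converges in law to $T$ under $\Pi_z$, which has no atom at $1$. So, with probability tending to one, $G$ coincides with $G_0\cap\{T_{\rm l}<1\}$.

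The total variation distance between Poisson laws with means $a$ and $b$ is at most $|\sqrt a-\sqrt b|$. Hence $N_0$ can be coupled to agree, with probability tending to one, with a variable whose conditional law, given all the points and their arrivals, is Poisson with mean $n'(1-T_{\rm l}-t_{\rm s})^+$. Let $\mathcal H$ consist of this variable, the large points, their counts and the auxiliary randomization. It is independent of the small points and their arrivals. This proves (a).

For (b), put $\nu_r'=\int_0^{x_n}\pi_r\,d\nu$ and $c_r'=\int_0^{x_n}\pi_r\psi_n\,d\nu/\nu_r'$. By the marking theorem, the $M_r$ are independent Poisson variables with
$$b_r=s_n^2\nu_r',\qquad\eta_r=\frac{qc_r'}{Ss_n}.$$
Since $|c_r'|\le R^{O(1)}$, we have $\sup_r|\eta_r|\to0$.

Regard $\pi_r(x)\nu(dx)$ as a probability law for the pair $(r,x)$, with $r\ge1$. Then $c(r)=E(\psi\mid r)$ by (11), while $c_r'=E(\psi_n\mid r,\ x\le x_n)$. With $\varrho_r=P\{x\notin(1/x_n,x_n]\mid r\}$,
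$$|c_r'-c(r)|\le R^{O(1)}\varrho_r,\qquad0\le\nu_r-\nu_r'\le\nu_r\varrho_r,\qquad\sum_r\nu_r\varrho_r=O(x_n^{-\sigma}+x_n^{\sigma-1}).$$
So $\sum\nu_r'c_r'^2=S^2-v+o(1)$ by Lemma 2(b). This proves (b).

For (c), first let $m=\infty$. Then $v=0$, and $\delta=V$ by (11). Since $D_n=n^\sigma(z+\tau\delta)$ and $n'^\sigma-n^\sigma=o(s_n)$, (16) holds with $\zeta_n=0$.

Now let $m<\infty$, and let $U$ count the small points first seen during $(n',n'/\beta]$. It is a Poisson variable independent of $(\mathcal H,\mathbf M)$. Put $n''=n-\sqrt n\log n$. On $\{T<1\}$, with probability tending to one, arrivals $n$ and $n+m$ occur in $[n'',n']$ and $[n''/\beta,n'/\beta]$ respectively. For $a\in\{1,\beta\}$, the expected number of points first seen in $[n''/a,n'/a]$ is at most
$$2za^{-\sigma}(n'^\sigma-n''^\sigma)=a^{-\sigma}o(s_n).$$
The expected number of large points unseen at time $n'$ is $O(n^{\sigma-1})$. Hence $D_n=\beta^\sigma U+o_P(s_n)$.

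We have $\int f\,d\nu=1-\beta^\sigma$ and $\int_{x_n}^\infty f\,d\nu=O(1/n)$. By Lemma 2(a), $\int_0^{1/x_n}|\varphi|f\,d\nu\le CLx_n^{-\sigma}$. So (11) yields
$$E\beta^\sigma U=n'^\sigma\int_0^{x_n}f\,(z+\tau\psi_n)\,d\nu=(1-\beta^\sigma)s_n^2+\frac{uq}S(V-v)s_n+o(s_n).$$
This gives (16) with $\zeta_n=\beta^\sigma(U-EU)/s_n$, whose variance is $v+o(1)$. If $\omega>0$, the central limit theorem for Poisson variables gives the stated limit. If $\omega=0$, Chebyshev's inequality does. $\square$

*Step 3: two testing inequalities.* The first is that, for $0<u'<u<1$,
$$\liminf_n\Big\{Q^{-u}(G,\ D_n<I_n^-)+Q^u(G,\ D_n>I_n^-+2u'Ws_n)\Big\}\ge2\Phi(-uq)\,\Pi_z(G). \tag{17}$$
To prove it, pass to a subsequence on which $v/S^2\to\omega^2$. By a quantile coupling we may write $\zeta_n/S=\zeta+o_P(1)$, where $\zeta\sim N(0,\omega^2)$ is independent of $(\mathcal H,\mathbf M)$. Define a function of $(\mathcal H,\mathbf M)$ by
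$$y_n=\frac{I_n^-/s_n-(1-\beta^\sigma)s_n+u(W-qv/S)}S-(u-u')q .$$
By (16) and $W\ge qS$, the two events in (17) contain, up to probability $o(1)$, the events
$$G\cap\{\zeta<y_n\}\qquad\text{and}\qquad G\cap\{\zeta-2uq\omega^2\ge y_n\}.$$

Given $\mathcal H$, on $G$, these are the two errors of a test. The hypotheses are the law of $(\mathbf M,\zeta)$ under $-u$ and the law of $(\mathbf M,\zeta-2uq\omega^2)$ under $u$. The log-likelihood ratio of $\mathbf M$ is
$$\sum_r\Big\{M_r\log\frac{1+u\eta_r}{1-u\eta_r}-2ub_r\eta_r\Big\}.$$
By Lemma 5(b), under $\pm u$ it converges in law to $N(\pm2a^2,4a^2)$ with $a^2=u^2q^2(1-\omega^2)$. The Gaussian coordinate adds $u^2q^2\omega^2$ to $a^2$. By the Neyman–Pearson lemma, the least sum of the two errors tends to $2\Phi(-uq)$. This proves (17).

For the second inequality, fix an integer $k$, and let
$$u_j=\frac j{k^2(1+q)}\quad(1\le j\le k),\qquad\varepsilon_k=\frac{1-\bar\beta^\sigma}{3k^2(1+q)}.$$
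We claim that
$$\limsup_n\sum_{j=1}^kQ^{u_j}\big(G,\ D_n\in I_n,\ |I_n|\le\varepsilon_kWs_n\big)\le2\,\Pi_z(G). \tag{18}$$
Use the same subsequences and coupling. Since $v\le\beta^\sigma V$, we have $W-qv/S\ge(1-\bar\beta^\sigma)W$. So the $k$ points
$$(1-\beta^\sigma)s_n+u_j(W-qv/S)+S\zeta$$
are at least $3\varepsilon_kW$ apart. Up to probability $o(1)$, the $j$th event in (18) implies that the $j$th point is within $\varepsilon_kW/2$ of $I_n/s_n$. When $|I_n|\le\varepsilon_kWs_n$, this can hold for at most one $j$.

The sum would thus be at most $\Pi_z(G)+o(1)$ if $\mathbf M$ had its law under $u=0$ in every term. By Lemma 5(b), its law under $u_j$ is within $u_jq+o(1)$ of that law in total variation. Since $\sum_ju_jq\le1$ and $\mathbf M$ is independent of $\mathcal H$, (18) follows.

*Step 4: conclusion.* Suppose that (i) fails on a set of positive probability. Then, for some $\varepsilon\in(0,1)$, there is a set of positive probability on which $(I_n)$ is valid and $P_p(|I_n|>2(1-\varepsilon)WK_n^{1/2})\to0$. Fix $1-\varepsilon<u''<u'<u<1$ and $\eta\in(0,1)$.

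By Lemma 1 and Egorov's theorem, we can choose $z_0,z_1$ and a set $E\subset\{T<1\}$ with $\bar\Pi(E)>0$ on which the following holds for all $n$ beyond a fixed index. Both tail errors are at most $\alpha+\eta$, and
$$P_{p(\xi)}\big(|I_n|>2u''W(Zn^\sigma)^{1/2}\big)\le\eta .$$

Events determined by the points above some positive level form a generating algebra. So there is an event $G$ as in Step 2 with $\bar\Pi(E\triangle G)\le\eta\bar\Pi(E)$. Under $Q^{\pm u}_{n,z}$ we have $Z=z+o(1)$, uniformly in $z\in[z_0,z_1]$. For large $n$, the sum in (17) is therefore at most
$$\sum_\pm\big\{(\alpha+2\eta)\,Q^{\pm u}_{n,z}(G)+Q^{\pm u}_{n,z}(G\setminus E)\big\}.$$
Integrate over $z$, average over $n=n_1,\dots,n_J$, and let $N\to\infty$. Fatou's lemma, (17) and Lemma 4 give
$$\Phi(-uq)\,\bar\Pi(G)\le(\alpha+2\eta)\,\bar\Pi(G)+\eta\,\bar\Pi(E).$$
Since $\bar\Pi(G)\ge(1-\eta)\bar\Pi(E)$, it follows that $\Phi(-uq)\le\alpha+2\eta+\eta/(1-\eta)$. For small $\eta$ this contradicts $\Phi(-uq)>\Phi(-q)=\alpha$.

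Suppose next that (ii) fails on a set of positive probability. On a subset of positive probability, the lower limit of the coverage exceeds $2\gamma$ for some $\gamma>0$. Fix $k>4/\gamma$. As before, there is a set $E$ with $\bar\Pi(E)>0$ on which, for all $n$ beyond a fixed index,
$$P_{p(\xi)}\big(D_n\in I_n,\ |I_n|\le\tfrac12\varepsilon_kW(Zn^\sigma)^{1/2}\big)\ge\gamma .$$
Choose $G$ with $\bar\Pi(E\triangle G)\le\bar\Pi(E)/3$. The same integration and averaging, applied to (18), give $k\gamma\,\bar\Pi(E\cap G)\le2\bar\Pi(G)$. Hence $k\gamma\le4$, a contradiction. $\square$

### A.3 Proof of Proposition 2

By Lemma 1 it suffices to fix $z$ and consider $p=p(\xi)$ for $\Pi_z$–almost every $\xi$ with $T<1$. From now on $s_n=(zn^\sigma)^{1/2}$ and
$$\langle F\rangle_t=\int F(tx)\,(\xi-z\nu)(dx).$$

*Step 1: the bias.* We show that, for every $\eta>0$, almost surely,
$$|\langle\varphi\rangle_n|\le\{(1+\eta)RB+o(1)\}s_n. \tag{19}$$
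For smooth bounded $F$ on $[0,\infty)$ with $F(0)=0$, put
$$\|F\|_*=\int_0^\infty|F'(x)|\,(x^{-\sigma/2}+x^{-3\sigma/4})\,dx .$$
The law of the iterated logarithm for a Poisson process gives, for all $x>0$,
$$|\xi(x,\infty)-z\nu(x,\infty)|\le C(\xi)\,x^{-\sigma/2}\{\log\log(e^e+1/x)\}^{1/2}.$$
Write $F(x)=\int F'(y)\mathbf 1_{\{y<x\}}dy$. The last bound and Minkowski's inequality give, respectively, for large $t$,
$$|\langle F\rangle_t|\le C(\xi)(t^\sigma\log\log t)^{1/2}\|F\|_*,\qquad\|F\|_{L^2(\nu)}\le C\|F\|_* . \tag{20}$$

For $e^k\le n<e^{k+1}$ we have $\langle\varphi\rangle_n=\langle F\rangle_{e^k}$, where $F(x)=\varphi(sx)$ and $s\in[1,e]$. The function $F$ is determined by $(s,\beta,L)$, with $L\le(\log k)^{O(1)}$. Now $f_a(sx)=s^\sigma f_{a/s}(x)$ and $f_a'(x)=a^{\sigma-1}e^{-x/a}$. Direct integration gives
$$\|f_a\|_*+\|\partial_af_a\|_*\le C|a|^2\quad(\operatorname{Re}a\ge\tfrac14),$$
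$$\|f_a\|_*+a\|\partial_af_a\|_*\le Ca^{\sigma/4}\quad(0<a\le1).$$
By (5), the map $(s,\beta,L)\mapsto F$ is therefore Hölder continuous of order $\sigma/4$ in $\|\cdot\|_*$, with constant $(\log k)^{O(1)}$. So these functions have a net of mesh $1/\log k$ with $(\log k)^{O(1)}$ elements.

Apply (10) to each element of the net, with $x=(1+\eta)\log k$. The total error probability is summable in $k$. By (20), passing from the net to an arbitrary $F$ costs $o(s_n)$. Since $2\log k\le R^2$, the Borel–Cantelli lemma gives (19).

*Step 2: Poisson sampling.* Let the species arrive according to independent Poisson processes with rates $p_i$. Let $\tilde N_i$ be the count of species $i$ at time $n$, and put
$$Y_i=c(\tilde N_i)-\beta^\sigma\mathbf 1\{\text{species $i$ is first seen during }(n,n/\beta]\}.$$
The Poisson version of $\hat D_n-D_n$ is $\sum Y_i$ if $m<\infty$, and $\sum Y_i-zn^\sigma$ if $m=\infty$.

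We have $EY_i=-\varphi(np_i)$. By Lemma 2(b), $\int\varphi\,d\nu$ equals $0$ if $\beta>0$, and $-1$ if $\beta=0$. In both cases the error has mean $-\langle\varphi\rangle_n+O(L)$, where the last term comes from the extra species.

Its variance is at most $\sum_iH(np_i)$, where $H=\sum_rc(r)^2\pi_r+\beta^\sigma f$. Here $0\le H\le R^{O(1)}$ and $\int H\,d\nu=S^2$. Inequality (10) with $x=2\log n$ shows that $\langle H\rangle_n=o(n^\sigma)$ almost surely. So the variance is at most $\{1+o(1)\}S^2s_n^2$.

The $Y_i$ are independent and bounded by $R^{O(1)}=o(Ss_n)$. By Lindeberg's theorem, every subsequential limit law of the centred error, divided by $Ss_n$, is centred normal with variance at most one. Together with (19), this shows that the error exceeds $(1+2\eta)(RB+qS)s_n$ with probability at most $\alpha+o(1)$. The same holds for its negative.

*Step 3: fixed sample sizes.* Let $A_j$ be the sum of the weights $c$ over the species frequencies among the first $j$ observations. By Lemma 2(a),
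$$E|A_{j+1}-A_j|\le CL\sum_ip_i\,E\frac1{\mathrm{Bin}(j,p_i)+1}\le CL\sum_i\min(p_i,1/j)\le C(\xi)Lj^{\sigma-1}.$$
Similarly, $E(K_{j+1}-K_j)\le C(\xi)j^{\sigma-1}$.

With probability tending to one, the number of arrivals by time $n$ is within relative distance $n^{-1/2}\log n$ of $n$. When $m<\infty$, the same holds at time $n/\beta=n+m$. Sum the last two bounds over these windows. The actual error and its Poisson version then differ by $O_P(Ln^{\sigma-1/2}\log n)=o_P(s_n)$.

Finally, $K_n/s_n^2\to1$ and $S$ is bounded below. Taking $\eta<\varepsilon/2$ completes the proof. $\square$

### A.4 Proof of Proposition 3

By Lemma 3, $L=L_n\to\infty$. Put $\ell=\log L$.

(a) Here $\beta\ge1/2$, so $d(y)^2e^y\le1-e^{-y}$. Dominated convergence gives $LB^2\to0$ and
$$S^2\to1-b^\sigma+\int(e^{-by}-e^{-y})^2e^y\,\nu(dy)=b^\sigma-(2b-1)^\sigma .$$
Since $W_n=qV/S$, (7) follows.

(b) Here $\beta=b+O(1/n)$ with $0<b<1/2$. The range $y<\ell/2$ contributes $O(L^{(1-2b)/2})$ to both $S^2$ and $LB^2$, which is negligible. On the remaining range substitute $y=\ell+s$ and use dominated convergence, together with the beta integrals
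$$\int_{-\infty}^\infty\frac{e^{(1-2b)s}}{(1+e^s)^2}\,ds=\frac{2b\,\pi}{\sin2\pi b},\qquad\int_{-\infty}^\infty\frac{e^{(2-2b)s}}{(1+e^s)^2}\,ds=\frac{(1-2b)\pi}{\sin2\pi b}.$$
This gives
$$S^2\sim2bV,\qquad LB^2\sim(1-2b)V,\qquad V\sim\frac{\sigma\pi\,L^{1-2b}\,\ell^{-1-\sigma}}{\Gamma(1-\sigma)\sin2\pi b}.$$
Equation (3) now gives $L\sim2bR^2/\{(1-2b)q^2\}$, so $\ell\sim\ell_n$. Since $W_n^2\sim q^2V/(2b)$, (8) follows.

(c) Here $\beta\to0$. Put
$$A(t)=\int_t^\infty e^{-2\beta y}\nu(dy),\qquad\kappa=e^{-2\beta\ell}\ell^{-1-\sigma},\qquad\rho=\min(\ell,1/\beta)\to\infty .$$
The same splitting and substitution give, uniformly in $\beta\le1/4$,
$$S^2\asymp L\kappa,\qquad B^2=A(\ell)+O(\kappa),\qquad A(\ell)\asymp\kappa\rho .$$
By (3), $qS/(RB)=S^2/(LB^2)\asymp1/\rho$, so $W_n^2\sim R^2A(\ell)$. Equation (3) also gives $R^2\asymp L\rho$. Hence $|\ell-\ell_n|=O(\log\rho)=o(\rho)$, which implies $A(\ell)\sim A(\ell_n)$. This proves (9). If $\beta\ell_n\to0$, then $A(\ell_n)\sim\ell_n^{-\sigma}/\Gamma(1-\sigma)$. $\square$

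### A.5 Proof of Proposition 4

For the stated $L$, the calculations in A.4 give $RB+qS\sim W_n$. Indeed, $RB=(LB^2)^{1/2}\to0$ when $\lambda\le1$, and $L\sim L_n$ when $\lambda>1$. Also $\beta^\sigma\hat K(\sigma)=\hat D_n$. By Proposition 2, it remains to control the effect of replacing $\sigma$ by $\hat\sigma$. We work in the setting of A.3.

The statistic $K_n(\hat\sigma-\sigma)$ is a sum over the observed species with weights $\mathbf 1_{\{r=1\}}-\sigma$. Its mean function $\pi_1-\sigma f_1$ has $\nu$–integral zero and finite norm $\|\cdot\|_*$. Under Poisson sampling its mean is $O(Rs_n)$ by (20), and its variance is $O(s_n^2)$. Step 3 of A.3 then gives
$$\hat\sigma-\sigma=O_P(R/s_n).$$
This proves the assertion about the half-length.

The derivative $\beta^\sigma\hat K'(\sigma)$ is a sum with weights $\int\log(a/\beta)\,c_a(r)\,\mu(da)$. These weights satisfy the bounds on $c$ in Lemma 2(a), and their mean function has norm $\|\cdot\|_*$ at most $CL$. The same argument gives $\beta^\sigma\hat K'(\sigma)=s_n^2\Delta+O_P(R^{O(1)}s_n)$. Here, by Frullani's integral and (12),
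$$\Delta=\int\log(a/\beta)\,\mu(da)=\int_0^\infty\frac{d(y)\,e^y}{L+e^y}\,\frac{dy}y=O\Big(\frac{L^{-\beta}}{\log L}\Big).$$
The last bound follows from the splitting and substitution in A.4(b), since $\beta$ has a limit in $(0,1)$. Because $\sigma<1$, (15) shows that $\Delta=o(B)$.

Finally, $|\hat K''(s)|\le CLK_n$ on $(0,1)$. Taylor's formula gives
$$\beta^\sigma\{\hat K(\hat\sigma)-\hat K(\sigma)\}=O_P(R\Delta s_n)+O_P(R^{O(1)})=o_P(W_ns_n).$$
Proposition 2, applied with $\varepsilon/2$, completes the proof. $\square$
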